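# Hub Hierarchies and Phase Transitions in Graph Learning with a Network Games Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Wai and So proposed to regularize graph learning by the equilibrium welfare of a network game. The resulting bilevel program is non-convex, and existing theory covers its stationary points and the solutions of surrogate problems. We determine the structure of its global minimizers for large networks whose signals have intrinsic dimension $d$ and whose marginal benefits are homophilous. For the linear game on $N$ nodes, hubs appear exactly when the regularization weight exceeds the order $N^{-2/(d+2)}(\log N)^{\kappa}$, with $\kappa$ explicit. Below this order the prior has no asymptotic effect. For linear and nonlinear games, the minimizer passes through infinitely many phases as the weight varies. In the $h$th phase it is a hierarchy of depth $h$ with explicit equilibrium actions. For $h\ge3$, and in part of the phase $h=2$, we also find the size of every layer and the lengths and weights of its links. The linear surrogate and warm-started two-timescale gradient descent miss every phase with $h\ge3$.

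## I. Introduction

A graph learnt from a few smooth signals [3], [4] depends heavily on the prior that supplements the data. Zhang et al. [1] proposed a prior based on what a network does: they reward a candidate graph by the total equilibrium action of a game played on it. The resulting estimator, graph learning with a network games prior (GLGP), is defined by a non-convex bilevel program.

Two kinds of results are known [1], [2]. A two-timescale gradient descent (TTGD) algorithm finds stationary points, and approximations of GLGP favour hubs at agents with large marginal benefits. Neither describes the estimator itself. Which graphs does the prior select, and how strong must it be to matter?

We answer these questions for large networks. The mechanism is an economy of scale. The data term charges for a link once, but the link raises the action of every agent downstream of it. It therefore pays to relay influence through a few nodes with long links. Each relay attenuates the influence, and the regularization weight $\lambda$ decides how many relays are used. Table I illustrates the outcome.

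| $\lambda=N^{-\theta}$ | Depth | Sizes of the hub layers |
|---|---|---|
| $0<\theta<1/3$ | 2 | $o(N)$, and $N^{2/3}$ if $\theta\ge1/6$ |
| $1/3<\theta<3/7$ | 3 | $N^{6/7},\ N^{4/7}$ |
| $3/7<\theta<7/15$ | 4 | $N^{14/15},\ N^{12/15},\ N^{8/15}$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $\theta\ge1/2$ | none | no hubs |

*Table I. Global minimizers of GLGP for the linear game and two-dimensional signals.*

The contributions are as follows.

- For the linear game, we find the exact order $\lambda_c$ at which hubs appear (Theorem 1). For a ground truth without hubs, this is the only order at which the prior can make an inconsistent estimate consistent (Corollary 1).
- For general interaction functions, we establish an infinite sequence of phases and describe all global minimizers, and all near-minimizers, in each (Theorem 2).
- In every phase of depth at least three, the linear surrogate of [1] is asymptotically as far from the minimizer as a feasible graph can be. Warm-started TTGD obtains a vanishing fraction of the possible improvement (Theorem 3).

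**Related Works.** The extended version [2] of [1] treats other functional priors and draws its structural conclusions from approximations of the bilevel problem. Efficient networks for games with complementarities are studied in [5], without a data term. The large-sample behaviour of a doubly stochastic variant of the unregularized problem is analysed in [6].

Our techniques are closest to work on networks with few hops. Clementi et al. [7] found the order of the cost of bounded-depth spanning trees on random Euclidean points. Angel, Flaxman and Wilson [8] found a $\log\log N$ depth threshold on the randomly weighted complete graph. Aldous [9] proved the order-optimality of hub-and-spoke transport networks, and speculated that all near-optimal three-hop networks share the same features.

Proposition 2 below adapts the recursive constructions of [7], [9], and the scale-by-scale counting in Proposition 1 is in the spirit of [9]. Here the links are fractional and the depth is decided by an equilibrium. We therefore need a bound that is linear in the cost and uniform in the depth. Theorem 2(c) establishes for GLGP a rigidity of the kind Aldous anticipated.

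## II. Preliminary: The GLGP Problem

Given $M$ graph signals on $N$ nodes, let $x_i\in\mathbb R^M$ be the vector of observations at node $i$, divided by $\sqrt{2M}$. Put $D_{ij}=\|x_i-x_j\|^2$. Fix $c\in(0,1)$ and $\beta>0$, and define
$$\mathcal S=\{W\ge0:\ \operatorname{diag}(W)=0,\ W\mathbf 1=c\mathbf 1\},\qquad J(W)=\sum_{i,j}\big(W_{ij}D_{ij}+\beta W_{ij}^2\big).$$
The Smooth-GL estimate $W^{\rm sm}$ is the minimizer of $J$ on $\mathcal S$.

Agent $i$ has marginal benefit $b_i\ge0$ and places weight $W_{ij}$ on agent $j$. Agents interact through a fixed function $f$.

**H1.** The function $f:\mathbb R_+\to\mathbb R_+$ is differentiable, concave, strictly increasing and 1-Lipschitz, with $f(0)=0$.

This covers both $f(y)=y$ and $f(y)=\log(1+y)$, the choices in [1]. The Nash equilibrium $y(W)$ is the fixed point of the monotone sup-norm contraction $y\mapsto b+Wf(y)$. With $\mathsf{Wel}(W)=\mathbf 1^\top y(W)$, the problem of [1] is
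$$\min_{W\in\mathcal S}\ \Phi(W):=J(W)-\lambda\,\mathsf{Wel}(W).\tag{GLGP}$$
We write $W^\star$ for any global minimizer. The linear surrogate of [1] replaces $\mathsf{Wel}(W)$ by $\mathbf 1^\top Wb$, and we call its minimizer $W^{\rm lin}$. The TTGD iteration of [1] is
$$\begin{aligned}y^{n+1}&=(1-\alpha)y^n+\alpha\big(b+W^nf(y^n)\big),\\ W^{n+1}&=\mathsf{Proj}_{\mathcal S}\big(W^n-\gamma[D+2\beta W^n-\lambda u^nf(y^{n+1})^\top]\big),\end{aligned}\tag{1}$$
where $u^n=(I-W^n\operatorname{Diag}f'(y^{n+1}))^{-\top}\mathbf 1$.

**Notation.** We let $N\to\infty$, and $M,x,b,\lambda$ may depend on $N$. We write $u\lesssim v$ for $u=O(v)$, $u\ll v$ for $u=o(v)$, and $u\asymp v$ when $u\lesssim v\lesssim u$. The letter $K$ denotes constants independent of $N$, and $\|W\|_1=\sum_{i,j}|W_{ij}|$.

## III. Global Minimizers of GLGP

Fix $d>0$ and $L\ge1$, and set
$$a=\frac{2}{d+2},\qquad r=N^{-a/2}.$$
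We assume that the signals are $d$-dimensional and that the marginal benefits are homophilous, a setting also considered in [10]. Label the agents so that $b_1\ge b_2\ge\cdots\ge b_N$.

**H2.** All distances $\|x_i-x_j\|$ are at most $L$. For every $s\in[r,1]$, each node has at most $LNs^d$ nodes within distance $s$, and the nodes can be partitioned into at most $Ls^{-d}$ cells of diameter at most $s$.

**H3.** We have $0\le b_i\le L$ and $|b_i-b_j|\le L\|x_i-x_j\|$. Few agents have nearly maximal benefit:
$$\lim_{\eta\downarrow0}\ \limsup_{N\to\infty}\ N^{-1}\#\{i:b_i>b_2-\eta\}=0.$$

**Example 1.** Fix $M$. Let the signals be uniformly bounded outputs of any filter on any ground truth graph, plus i.i.d. noise with a bounded, compactly supported density. Given the filter outputs, the $x_i$ are independent with uniformly bounded densities. Since $Nr^d=N^a\gg\log N$, a Chernoff bound over a grid of side $r$ gives H2 with $d=M$, almost surely for large $N$. If $b_i=\psi(x_i)$ for a Lipschitz function $\psi\ge0$ whose level sets are Lebesgue-null, then H3 also holds. The same reasoning applies to samples from a bounded density on a compact $d$-dimensional manifold.

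A sequence of graphs is **hub-free** if $\sum_i\sum_{j\in H}W_{ij}=o(N)$ whenever $|H|=o(N)$. In words, no vanishing fraction of the nodes holds a non-vanishing share of the weight.

### A. The Cost of Long-Range Influence

We describe $W\in\mathcal S$ through its *influence walk*. The node $\xi_0$ is uniform, and $\xi_0,\xi_1,\dots$ is the Markov chain with transition matrix $P=W/c$. Thus $\mathbb P(\xi_k\in H)$ is the share of all $k$-step influence that originates in $H$. All probabilities below refer to this walk. Define
$$\ell_k=\|x_{\xi_k}-x_{\xi_{k-1}}\|,\quad p_k=P_{\xi_{k-1}\xi_k},\quad \Delta_k=\ell_1+\dots+\ell_k,\quad \delta_k=\mathbb E\min\{1,\Delta_k\}.$$
The relevant cost scales are
$$C_k=N^{1/S_k},\qquad S_k=1+a+\dots+a^{k-1},\qquad S_0=0.$$
They decrease from $C_1=N$ towards $N^{1-a}$. Our basic estimate says that carrying influence over a macroscopic distance in $k$ steps costs at least order $C_k$.

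**Proposition 1.** Under H2, uniformly in $k$ and $W\in\mathcal S$,
$$\delta_k\lesssim J(W)/C_k\quad(k\ge2),\qquad\quad \delta_k\lesssim\sqrt{J(W)/C_k}\quad(k\ge1).$$

To state the matching construction, let $T_i(y)=b_i+cf(y)$, with $h$-fold iterate $T_i^h$ and fixed point $\bar y_i$. The value $\bar y_i$ is the action of an agent whose neighbours all resemble it. Let $(y^*,y')$ solve $y^*=T_1(y')$ and $y'=T_2(y^*)$. Lemma 1 in Appendix A shows that $y^*$ is the largest equilibrium action on any feasible graph.

**Proposition 2.** Under H1–H3, for $1\le h\le\log N$ there is an explicit graph $U^h\in\mathcal S$ such that, uniformly in $h$,
$$J(U^h)\lesssim C_h,\qquad \mathsf{Wel}(U^h)\ge\sum_iT_i^h(y^*)-KN(2^h/C_h)^{a/2}.$$

### B. The Critical Regularization Weight

**Theorem 1.** Assume H2, H3 and $f(y)=y$. Define
$$\lambda_c=N^{-2/(d+2)}(\log N)^{\kappa},\qquad \kappa=\frac{\log(1/c)}{\log(1+d/2)}.$$

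(a) If $\lambda\ll\lambda_c$, then $\|W^\star-W^{\rm sm}\|_1=o(N)$.

(b) $W^\star$ is hub-free if and only if $\lambda\lesssim\lambda_c$.

The logarithm has a simple source. A hierarchy whose cost is comparable to that of Smooth-GL needs about $\log\log N/\log(1/a)$ layers. These layers attenuate influence by the factor $(\log N)^{-\kappa}$.

**Corollary 1.** In the setting of Theorem 1, let $W^{\rm true}\in\mathcal S$ be hub-free. If $\|W^{\rm sm}-W^{\rm true}\|_1\gtrsim N$ and $\|W^\star-W^{\rm true}\|_1=o(N)$, then $\lambda\asymp\lambda_c$.

Indeed, $W^\star$ is then hub-free, so $\lambda\lesssim\lambda_c$. Part (a) excludes any subsequence with $\lambda\ll\lambda_c$.

### C. The Hierarchical Phases

For a fixed depth $h$, define the layer sizes
$$N_k=N^{S_{h-k}/S_h},\qquad 0\le k\le h.$$
They satisfy $N_0=N$, $N_{h-1}=C_h$, $N_h=1$ and
$$N_{k-1}=C_hN_k^a.\tag{2}$$

**Theorem 2.** Assume H1–H3. Fix $h\ge2$ and suppose that
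$$C_h\ll\lambda N\ll C_{h-1}.$$
Put $R=C_h$ if $h\ge3$, and $R=C_2+\lambda^2N$ if $h=2$. Let $W\in\mathcal S$ satisfy $\Phi(W)\le\min\Phi+O(C_h)$.

(a) *Actions.* We have
$$\frac1N\sum_i\big|y_i(W)-T_i^h(y^*)\big|\to0.$$
Moreover, $\Delta_{h-1}\to0$ and $(b_2-b_{\xi_h})_+\to0$ in probability.

(b) *Cost and hubs.* We have $C_h\lesssim J(W)\lesssim R$ and $\Phi(U^h)-\min\Phi\lesssim R$. Some set of $o(N)$ nodes holds all but $o(N)$ of the weight of $W$.

(c) *Layers.* Suppose $R\lesssim C_h$, which is automatic for $h\ge3$. For each $\varepsilon>0$ there is $A$ such that, for large $N$ and $1\le k\le h-1$:

- some set of at most $AN_k$ nodes contains $\xi_k$ with probability at least $1-\varepsilon$;
- no set of at most $N_k/A$ nodes contains $\xi_k$ with probability above $\varepsilon$;
- with probability at least $1-\varepsilon$, both $\ell_k^2$ and $p_k$ lie in $[N_k^{-a}/A,\ AN_k^{-a}]$.

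A typical agent is thus influenced through $h-1$ layers of nearby hubs, each much smaller than the previous one. Only the last layer links to the agents of highest benefit. In particular, $b_{\xi_k}-b_{\xi_0}\to0$ for $k<h$. Weighted by influence, the hubs in these layers have the same distribution of benefits as the whole population. This differs from the picture suggested by the linear surrogate, in which hubs are the agents with large $b_j$.

Part (b) also shows that the prior overrides the data in these phases. For every hub-free $W^{\rm true}\in\mathcal S$,
$$\|W^\star-W^{\rm true}\|_1=(2c-o(1))N,\tag{3}$$
which is asymptotically the largest distance in $\mathcal S$.

### D. Consequences for the Surrogate and for TTGD

**Theorem 3.** Assume H1–H3.

(a) If $\lambda\ll r$, then $W^{\rm lin}$ is hub-free and $\|W^{\rm lin}-W^{\rm sm}\|_1=o(N)$.

(b) Suppose also that each node has at least $Nr^d/L$ other nodes within distance $r$. There are constants $\varepsilon_0,K>0$ with the following property. Let $\lambda\le\varepsilon_0r$, $0<\alpha\le1$ and $0<\gamma\le1/(2\beta)$, and start (1) from $(W^{\rm sm},y(W^{\rm sm}))$. Then every iterate $W^n$ has column sums at most $K$ and satisfies $\max_i|y_i(W^n)-\bar y_i|\le Kr$.

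In every phase with $h\ge3$ we have $\lambda\ll C_2/N=N^{-a/(1+a)}\ll r$, so Theorem 3 applies. By (3), $W^{\rm lin}$ is asymptotically at maximal distance from $W^\star$.

Under the hypothesis of (b), TTGD lowers $\Phi$ by $O(\lambda Nr)$, however long it runs. The possible decrease is of order $\lambda N$, by Theorem 2 and because Lemma 1 and H3 give $\sum_i(T_i^h(y^*)-\bar y_i)\gtrsim N$. The stationarity guarantee of [1] therefore cannot be strengthened to a global one for this natural initialization.

## IV. Conclusions

The welfare prior has no asymptotic effect below an explicit threshold in the linear game. Above it, the prior selects hub hierarchies whose depth changes through infinitely many transitions. These hierarchies come from multi-step equilibrium effects, which the linear surrogate discards.

The results are asymptotic, keep $\beta$ and $c$ fixed, and require bounded signals and homophilous benefits. They leave open the precise structure at the transition points $\lambda N\asymp C_h$, and the statistical gain achievable when $\lambda\asymp\lambda_c$.

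## Appendix A. Auxiliary Lemmas

Write $\mathbb P_i$ and $\mathbb E_i$ for the walk started at $i$. Put $g_k(i)=\mathbb E_i\min\{1,\Delta_k\}$, so that $\delta_k$ is the average of $g_k$. Let $\tau_k=\ell_k^2+p_k$. The contribution $J_i$ of row $i$ to $J$ satisfies
$$J_i=\mathbb E_i[c\ell_1^2+\beta c^2p_1]\asymp\mathbb E_i\tau_1.\tag{4}$$
We repeatedly use $Nr^{d+2}=1$ and $1/a=1+d/2$. By H3 and the fact that $T_i$ is $c$-Lipschitz,
$$|b_i-b_j|\le L\min\{1,\|x_i-x_j\|\},\qquad |T_i^m(y)-T_j^m(y)|\le\frac{L\|x_i-x_j\|}{1-c}.\tag{5}$$
Letting $m\to\infty$ gives the second bound for $|\bar y_i-\bar y_j|$ as well.

**Lemma 1.** Let $W\in\mathcal S$, $y=y(W)$ and $\rho=cf'(L/(1-c))>0$.

(a) For all $i$, $y^*-y_i\ge(b_2-b_i)_+$.

(b) For $i\ne1$, the sequence $(T_i^m(y^*))_{m\ge0}$ is non-increasing, and $T_i^m(y^*)-\bar y_i\ge\rho^m(b_2-b_i)$.

(c) For all $i$ and $h\ge1$,
$$y_i\le T_i^h(y^*)-\rho^h\,\mathbb E_i(y^*-y_{\xi_h})+\frac{L}{1-c}\,g_{h-1}(i).$$

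*Proof.* Each $T_i$ maps $[0,L/(1-c)]$ into itself, with derivative in $[\rho,c]$. All actions considered lie in this interval.

If $y^*<y'$, then $y^*=T_1(y')\ge T_2(y^*)=y'$, a contradiction. Hence $y'\le y^*$. Since $W_{11}=0$, the vector $z=(y^*,y',\dots,y')$ satisfies $b+Wf(z)\le z$. Monotone iteration gives $y\le z$. For $i\ne1$ it follows that
$$y_i\le T_i(y^*)=y'-(b_2-b_i)\le y^*-(b_2-b_i).$$
This proves (a). It also shows that $T_i^m(y^*)$ decreases to $\bar y_i$ and that $y^*-\bar y_i\ge b_2-b_i$. The derivative bound now gives (b).

For (c), put $v_k=\mathbb E_iy_{\xi_k}$. By Jensen's inequality and (5),
$$v_k=\mathbb E_ib_{\xi_k}+c\,\mathbb E_if(y_{\xi_{k+1}})\le T_i(v_{k+1})+Lg_k(i).$$
Iterating gives $y_i\le T_i^h(v_h)+L\sum_{k<h}c^kg_k(i)$. Finally, $g_k\le g_{h-1}$ for $k<h$, and $T_i^h(y^*)-T_i^h(v_h)\ge\rho^h(y^*-v_h)$. ∎

The next lemma limits how much influence a single node can carry.

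**Lemma 2.** Let $W\in\mathcal S$ and $k\ge1$.

(a) For $s\ge r$, $p>0$ and any set $H$ of nodes,
$$\mathbb P(\xi_k\in H,\ \Delta_k\le s,\ p_k\le p)\le L|H|s^dp.$$

(b) Let $t_0=r^2$ and $t_l\ge2t_{l-1}$ for $1\le l\le k$. Let $E_k$ be the event that $\tau_l\le t_l$ for all $1\le l\le k$. Then $\Delta_k\le4\sqrt{t_k}$ on $E_k$, and uniformly in $k$,
$$\mathbb P(E_k^c)\lesssim J(W)\sum_{l=1}^k\frac{t_{l-1}^{1/a}}{t_l}.$$

*Proof.* (a) Fix $j\in H$. The event with $\xi_k=j$ forces $\|x_{\xi_0}-x_j\|\le s$. By the Markov property, its probability is at most
$$\sum_{i:\,P_{ij}\le p}\mathbb P(\|x_{\xi_0}-x_j\|\le s,\ \xi_{k-1}=i)\,P_{ij}\le p\,Ls^d.$$
The last step uses H2 for $s\le1$ and is trivial for $s>1$. Now sum over $j$.

(b) On $E_l$ we have $\Delta_l\le\sum_{m\le l}\sqrt{t_m}\le4\sqrt{t_l}$ and $p_l\le t_l$. So (a) gives
$$\mathbb P(E_l,\ \xi_l=j)\le4^dL\,t_l^{1/a}.$$
This also holds for $l=0$, with $E_0$ the sure event, because $t_0^{1/a}=1/N$. The Markov property, Markov's inequality and (4) give
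$$\mathbb P(E_{l-1}\setminus E_l)\le\sum_j\mathbb P(E_{l-1},\ \xi_{l-1}=j)\frac{\mathbb E_j\tau_1}{t_l}\lesssim\frac{t_{l-1}^{1/a}}{t_l}J(W).$$
Summing over $l$ completes the proof. ∎

**Lemma 3.** We have $J(W^{\rm sm})\asymp N^{1-a}$. Suppose that $W\in\mathcal S$ satisfies
$$J(W)-J(W^{\rm sm})\lesssim t\sqrt{N^{1-a}J(W)}.\tag{6}$$
If $t\lesssim1$, then $W$ is hub-free. If $t\to0$, then $\|W-W^{\rm sm}\|_1=o(N)$.

*Proof.* Consider any feasible graph. If row $i$ of $P$ places mass at least $1/2$ beyond distance $r$, then $\mathbb E_i\ell_1^2\ge r^2/2$. Otherwise it places mass at least $1/2$ on at most $Lr^{-2}$ nodes, and $\mathbb E_ip_1\ge r^2/(4L)$. By (4), $J\gtrsim Nr^2=N^{1-a}$.

For the upper bound, take the partition of H2 at scale $r$. In a cell with $n\ge2$ nodes, link each node uniformly to the others, at total cost at most $nr^2+2\beta$. Link each singleton cell arbitrarily, at cost $O(1)$. The total is $O(Nr^2+r^{-d})=O(N^{1-a})$.

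If $t\lesssim1$, then (6) gives $J(W)\lesssim N^{1-a}$, so $\mathbb E\tau_1\lesssim r^2$. Split according to whether $\tau_1\le Ar^2$, where $A\ge1$. Lemma 2(a) gives
$$\mathbb P(\xi_1\in H)\le K/A+LA^{1/a}|H|/N.$$
Since $A$ is arbitrary, $W$ is hub-free.

If $t\to0$, strong convexity gives
$$\beta\|W-W^{\rm sm}\|_F^2\le J(W)-J(W^{\rm sm})=o(N^{1-a}).$$
At most $LA^dN^{1+a}$ pairs of nodes are within distance $Ar$. The weight of $W^{\rm sm}$ on the remaining pairs is at most $J(W^{\rm sm})/(Ar)^2$. The two matrices have equal row sums, so by Cauchy–Schwarz,
$$\tfrac12\|W-W^{\rm sm}\|_1=\sum_{i,j}(W^{\rm sm}_{ij}-W_{ij})_+\le A^{d/2}o(N)+KN/A^2.$$
Divide by $N$, then let $N\to\infty$ and $A\to\infty$ in that order. ∎

## Appendix B. Proof of Proposition 1

Write $J=J(W)$. Let $k\ge2$ and $B\ge N^{1-a}$. Define $t_0=r^2$ and $t_l=2^lB\,t_{l-1}^{1/a}$. Inductively,
$$t_l/t_{l-1}\ge2^lB\,t_0^{1/a-1}\ge2.$$
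Lemma 2(b) therefore gives
$$\mathbb P(\Delta_k>4\sqrt{t_k})\lesssim J/B.\tag{7}$$
For $0<B<N^{1-a}$, inequality (7) is trivial because $J\gtrsim N^{1-a}$.

Put $Q=2^{1/(1-a)^2}$. Unrolling the recursion, and using $N=C_k^{S_k}$ and $S_k\ge1$,
$$t_k^{a^{k-1}}=N^{-1}\prod_{l=1}^k(2^lB)^{a^{l-1}}\le(QB/C_k)^{S_k}.$$
Choose $B=uC_k/Q$ with $u\in(0,1]$. For $k\ge2$ we have $S_k/a^{k-1}\ge1+1/a$. Hence $\sqrt{t_k}\le u^q$, where $q=(1+1/a)/2>1$, and
$$\mathbb P(\Delta_k>4u^q)\lesssim\frac{J}{uC_k}.$$
Integrating this tail bound,
$$\delta_k=\int_0^1\mathbb P(\Delta_k>v)\,dv\lesssim\frac J{C_k}\int_0^1v^{-1/q}\,dv\lesssim\frac J{C_k}.$$
No constant depends on $k$. Since $\delta_k\le1$, the square-root bound follows for $k\ge2$. For $k=1$, use $\delta_1^2\le\mathbb E\ell_1^2\le J/(cN)$. ∎

## Appendix C. Proof of Proposition 2

**Construction.** Let $N_k$ be the layer sizes for depth $h$. For $0\le k\le h-1$, put
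$$n_k=\max\{1,2^{-k}N_k\},\qquad s_k=n_k^{-a/2},\qquad q_k=\lceil s_k^{-2}\rceil.$$
Then $r=s_0\le\dots\le s_{h-1}\le1$. Let $V_0$ be the set of all nodes. For $k\ge1$, take the partition of H2 at scale $s_k$. Form $V_k$ by choosing $q_k$ nodes from each cell, or the whole cell if it is smaller. Thus $|V_k|\le2Ls_k^{-d-2}=2Ln_k$.

Give node 1 level $h$ and node 2 level $h-1$. The level of any other node is the largest $k$ for which it belongs to $V_k$. The rows of $U^h$ are defined as follows.

- Node 1 places all its weight on node 2.
- Nodes of level $h-1$ place all their weight on node 1.
- A node of level $k<h-1$ is not in $V_{k+1}$, so its cell at scale $s_{k+1}$ contains $q_{k+1}$ members of $V_{k+1}$. It spreads its weight uniformly over them.

There are no self-loops, so $U^h\in\mathcal S$.

**Cost.** A row of level $k<h-1$ costs at most $(1+\beta)s_{k+1}^2$. By (2),
$$n_ks_{k+1}^2\le1+2^{-k}N_k\big(2^{-k-1}N_{k+1}\big)^{-a}\le1+2^{1-(1-a)k}C_h.$$
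There are $O(C_h)$ rows of level at least $h-1$, each of cost $O(1)$. Summing gives $J(U^h)\lesssim h+C_h\lesssim C_h$.

**Welfare.** Let $y=y(U^h)$, $s=s_{h-1}$ and $K'=L/(1-c)^2$. Nodes 1 and 2 link only to each other, so $y_1=y^*$. We claim that each node $i\ne1$ of level $k$ satisfies
$$y_i\ge T_i^{h-k}(y^*)-K's.$$
For $k=h-1$ we have $y_i=T_i(y^*)$. For smaller $k$, each neighbour $j$ of $i$ has level at least $k+1$ and lies within distance $s$. Downward induction, Lemma 1(b) and (5) give
$$y_j\ge T_i^{h-k-1}(y^*)-\Big(K'+\frac L{1-c}\Big)s.$$
This also holds for $j=1$, since $y^*\ge T_i^{h-k-1}(y^*)$. The claim follows from the equilibrium equation, because $c(K'+L/(1-c))=c(2-c)K'\le K'$.

By Lemma 1(b), $y_i\ge T_i^h(y^*)-K's$ for all $i\ne1$. Node 1 contributes an error $O(1)=O(Ns)$. Finally, $s\le(2^h/C_h)^{a/2}$. ∎

## Appendix D. Proof of Theorem 1

For the linear game, $y(W)=\sum_{k\ge0}c^kP^kb$ and $\bar y_i=b_i/(1-c)$. Put $G(W)=\mathsf{Wel}(W)-\sum_i\bar y_i$. By (5),
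$$|G(W)|\le LN\sum_{k\ge1}c^k\delta_k.\tag{8}$$
Let $t=\lambda/\lambda_c$ and $k_*=\lceil\log\log N/\log(1/a)\rceil$. Then $a<a^{k_*}\log N\le1$ and $c^{k_*}\asymp(\log N)^{-\kappa}$. The identity $1/S_k=1-a+a^k/S_k$ gives
$$C_k=N^{1-a}\exp\big(a^k\log N/S_k\big).\tag{9}$$

**Step 1: $\lambda\lesssim\lambda_c$.** Since $S_k\le1/(1-a)$, splitting the sum at $k_*$ and using (9) gives
$$\sum_{k\ge1}\frac{c^k}{\sqrt{C_k}}\le\frac{c^{k_*}}{\sqrt{N^{1-a}}}\Big(\frac1{1-c}+\sum_{m\ge1}c^{-m}e^{-(1-a)a^{1-m}/2}\Big)\lesssim\frac{(\log N)^{-\kappa}}{\sqrt{N^{1-a}}}.$$
By (8) and Proposition 1, every $W\in\mathcal S$ therefore satisfies $\lambda|G(W)|\lesssim t\sqrt{N^{1-a}J(W)}$. The inequalities $\Phi(W^\star)\le\Phi(W^{\rm sm})$ and $J(W^{\rm sm})\le J(W^\star)$ now give (6) for $W^\star$. Lemma 3 proves (a) and the "if" part of (b).

For the converse, suppose that $W^\star$ is hub-free and $t$ is unbounded. Pass to a subsequence on which $t\to\infty$ and either $\lambda\to0$ or $\lambda\gtrsim1$. From now on, the walk and $J$ refer to $W^\star$.

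For any sequence of functions $g$ with values in $[0,1]$, hub-freeness implies
$$\mathbb Eg(\xi_0)\to0\quad\Longrightarrow\quad\mathbb Eg(\xi_1)\to0.\tag{10}$$
To see this, apply the definition to $H=\{j:g(j)>\sqrt{\mathbb Eg(\xi_0)}\}$, which has $o(N)$ elements.

**Step 2: $t\to\infty$ and $\lambda\to0$.** Here $\rho=c$, so Lemma 1(b) and H3 give $\sum_i(T_i^k(y^*)-\bar y_i)\gtrsim Nc^k$, uniformly in $k\le k_*$. In this range the error term of Proposition 2 is $o(Nc^{k_*})$, since $C_k\ge N^{1-a}$ and $2^{k_*}$ is polylogarithmic. Hence there are constants $\eta,K_1>0$ with
$$G(U^k)\ge2\eta Nc^k,\qquad J(U^k)\le K_1C_k\qquad(1\le k\le k_*).$$

Let $h$ be the least $k\ge1$ such that $K_1C_k\le\eta\lambda Nc^k$. For fixed $m$, the index $k=k_*-m$ eventually qualifies. Indeed, $C_k\le e^{a^{-m}}N^{1-a}$ by (9), whereas $\lambda Nc^k\gtrsim tN^{1-a}$. Thus $k_*-h\to\infty$.

Put $Z=\lambda Nc^h$. Comparing $W^\star$ with $U^h$ and using (8),
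$$J+\eta Z\le\lambda G(W^\star)\le LZ\sum_{k\ge1}c^{k-h}\delta_k.\tag{11}$$
For $2\le k\le h$,
$$\log\frac{C_{k-1}}{C_k}=\frac{a^{k-1}\log N}{S_{k-1}S_k}\ge(1-a)^2a^{h-1}\log N=:\log\omega,$$
and $\omega\to\infty$. If $h\ge2$, minimality of $h$ gives $C_{h-1}\gtrsim Z$. Set $\delta_k=0$ for $k\le0$. Proposition 1 then yields
$$\delta_{h-m}\lesssim\omega^{-(m-1)/2}\sqrt{J/Z}\qquad(m\ge1).\tag{12}$$
Insert (12) into (11), and use $\delta_k\le1$ for $k\ge h$. This gives $J\lesssim Z+\sqrt{JZ}$, so $J\lesssim Z$.

By (12), we now have $\delta_{h-2}\to0$ and $\sum_{k\le h-2}c^{k-h}\delta_k\to0$. Also $\delta_1\to0$, because $J\lesssim\lambda N=o(N)$. The Markov property gives
$$\delta_{k+1}\le\delta_1+\mathbb Eg_k(\xi_1)\qquad(k\ge0).$$
Repeated use of (10) shows that $\delta_{h+m}\to0$ for every fixed $m\ge-1$. By dominated convergence, the whole sum in (11) tends to zero. This contradicts $\eta>0$.

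**Step 3: $\lambda\gtrsim1$.** Take the partition of H2 at scale $s=\sqrt r$, and let $q=\lceil s^{-2}\rceil$. Choose $q$ nodes from each cell, or the whole cell if it is smaller. Let $V'$ consist of the chosen nodes together with nodes 1 and 2. Then $|V'|\lesssim\sqrt N$.

Define $W'\in\mathcal S$ as follows. Node 1 links only to node 2, and the other nodes of $V'$ link only to node 1. For $i\notin V'$, start from row $i$ of $W^\star$. In each cell with more than $q$ nodes, spread the weight given to that cell uniformly over its chosen nodes.

A row outside $V'$ becomes more costly by at most $O(s+1/q)$, and a row in $V'$ costs $O(1)$. Hence $J(W')\le J+o(N)$.

All the weight of $W'$ lies on $V'$. On this set, $y_j(W')$ equals $z_j:=\min\{y^*,T_j(y^*)\}$, and $z_j$ is $L$-Lipschitz in $x_j$. Writing $y=y(W^\star)$, we obtain
$$\mathsf{Wel}(W')-\mathsf{Wel}(W^\star)\ge cN\,\mathbb E(z_{\xi_1}-y_{\xi_1})-o(N).$$
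For $j\ne1$ we have $z_j-y_j=c\,\mathbb E_j(y^*-y_{\xi_1})$, and hub-freeness gives $\mathbb P(\xi_1=1)\to0$. By Lemma 1(a), the welfare gain is therefore at least
$$c^2N\,\mathbb E(b_2-b_{\xi_2})_+-o(N).$$

Since $W^\star$ is optimal and $\lambda\gtrsim1$, this expectation tends to zero. So for some $\eta_N\downarrow0$, the set $H=\{j:b_j>b_2-\eta_N\}$ satisfies $\mathbb P(\xi_2\in H)\to1$. But $|H|=o(N)$ by H3. Applying (10) to $\mathbf 1_H$ and then to $P\mathbf 1_H$ gives $\mathbb P(\xi_2\in H)\to0$, a contradiction. ∎

## Appendix E. Proof of Theorem 2

Constants may now depend on $h$. We write $X=O_P(\sigma)$ if $\lim_{A\to\infty}\limsup_N\mathbb P(X>A\sigma)=0$. We write $X=\Omega_P(\sigma)$ if $\lim_{\eta\downarrow0}\limsup_N\mathbb P(X<\eta\sigma)=0$.

**Step 1: the cost.** Let $J=J(W)$. By Lemma 1, $\mathsf{Wel}(W)\le\sum_iT_i^h(y^*)+KN\delta_{h-1}$. Proposition 2 and the near-optimality of $W$ show that both $J$ and $\Phi(U^h)-\Phi(W)$ are at most
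$$K\big(C_h+\lambda NC_h^{-a/2}+\lambda N\delta_{h-1}\big).\tag{13}$$

Suppose $h\ge3$. Proposition 1 gives $\lambda N\delta_{h-1}\lesssim\lambda NJ/C_{h-1}=o(J)$. Moreover,
$$\lambda N\ll C_{h-1}=C_h^{1+a^{h-1}/S_{h-1}}\le C_h^{1+a/2},$$
because $a^{h-1}/S_{h-1}\le a^2/(1+a)<a/2$. Hence $J\lesssim C_h$, and (13) is $O(C_h)$.

Suppose $h=2$. Then $N=C_2^{1+a}$, so (13) is $O(C_2+\lambda\sqrt{NC_2}+\lambda\sqrt{NJ})$. Hence $J\lesssim R$, and (13) is $O(R)$. Here $\lambda\to0$, so $R=o(N)$.

This proves the upper bounds in (b). In both cases $J\ll C_{h-1}$, so $\delta_{h-1}\to0$ by Proposition 1.

**Step 2: actions and hubs.** Near-optimality also gives
$$\mathsf{Wel}(W)\ge\mathsf{Wel}(U^h)-O(C_h/\lambda)\ge\sum_iT_i^h(y^*)-o(N).$$
By Lemma 1(c), the positive parts of $y_i-T_i^h(y^*)$ sum to $o(N)$. The displayed bound then forces the same for the negative parts. Summing Lemma 1(c) over $i$ also gives $\mathbb E(y^*-y_{\xi_h})\to0$. Together with Lemma 1(a), this proves (a).

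Next,
$$L\ell_h\ge(b_2-b_{\xi_0})-(b_2-b_{\xi_h})_+-L\Delta_{h-1}.$$
The first term is $\Omega_P(1)$ by H3, and the other two tend to zero in probability. Therefore
$$\ell_h=\Omega_P(1).\tag{14}$$
In particular $\delta_h\gtrsim1$, and Proposition 1 gives $J\gtrsim C_h$.

The set $H=\{j:g_{h-1}(j)>\sqrt{\delta_{h-1}}\}$ has $o(N)$ elements. By the Markov property,
$$\mathbb E[\min\{1,\ell_h\};\ \xi_1\notin H]\le\mathbb E[g_{h-1}(\xi_1);\ \xi_1\notin H]\le\sqrt{\delta_{h-1}}\to0.$$
With (14), this gives $\mathbb P(\xi_1\notin H)\to0$ and completes (b).

**Step 3: the layers are not smaller than claimed.** Now $J\lesssim C_h$. Put $\sigma_k=N_k^{-a}$. Then $\sigma_0=r^2$, $\sigma_h=1$ and $\sigma_{k-1}\ll\sigma_k$. By (2), $\sigma_k=C_h\sigma_{k-1}^{1/a}$.

For a constant $B\ge1$, apply Lemma 2(b) with $t_k=B_k\sigma_k$, where $B_0=1$ and $B_k=B\,B_{k-1}^{1/a}$. Each term $t_{k-1}^{1/a}/t_k$ equals $1/(BC_h)$, so $\mathbb P(E_h^c)\lesssim1/B$. Consequently,
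$$\ell_k^2,\ p_k,\ \Delta_k^2=O_P(\sigma_k)\qquad(1\le k\le h).\tag{15}$$
For fixed $u,v>0$, $k\ge1$ and large $N$, Lemma 2(a) reads
$$\mathbb P\big(\xi_k\in H,\ \Delta_k\le u\sqrt{\sigma_k},\ p_k\le v\sigma_k\big)\le Lu^dv\,|H|/N_k.\tag{16}$$
Take $u$ and $v$ large and use (15). This proves the second assertion of (c).

**Step 4: the layers are not larger than claimed.** We argue by downward induction. Suppose $1\le k\le h-1$ and $\ell_{k+1}^2=\Omega_P(\sigma_{k+1})$. For $k=h-1$ this is (14).

Given $\varepsilon>0$, choose $\eta>0$ so that $\mathbb P(\ell_{k+1}^2<\eta\sigma_{k+1})\le\varepsilon/2$ for large $N$. Let
$$V_k=\{j:\mathbb P_j(\ell_1^2\ge\eta\sigma_{k+1})\ge1/2\}.$$
The Markov property gives $\mathbb P(\xi_k\notin V_k)\le\varepsilon$. Each $j\in V_k$ has $J_j\ge c\eta\sigma_{k+1}/2$. By (2),
$$|V_k|\lesssim\frac{C_h}{\eta\sigma_{k+1}}=\frac{N_k}\eta.$$
This is the first assertion of (c).

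Apply (16) with $H=V_k$. Choosing $v$ large by (15), and then $u$ small, gives $\mathbb P(\Delta_k\le u\sqrt{\sigma_k})\le3\varepsilon$. Choosing instead $u$ large, and then $v$ small, gives $\mathbb P(p_k\le v\sigma_k)\le3\varepsilon$. Thus $\Delta_k^2$ and $p_k$ are both $\Omega_P(\sigma_k)$.

By (15), $\Delta_{k-1}/\sqrt{\sigma_k}\to0$ in probability. Hence $\ell_k^2=\Omega_P(\sigma_k)$, which continues the induction. Together with (15), these bounds prove the third assertion of (c). ∎

## Appendix F. Proof of Theorem 3

**(a)** For every $W\in\mathcal S$, (5) and Proposition 1 give
$$\lambda|\mathbf 1^\top Wb-c\mathbf 1^\top b|\le\lambda LN\delta_1\lesssim(\lambda/r)\sqrt{N^{1-a}J(W)}.$$
So $W^{\rm lin}$ satisfies (6) with $t=\lambda/r$, and Lemma 3 applies.

**(b)** Put $A=3+L(2\beta c+2)$. Choose $\varepsilon\in(0,1/2]$ with $6\varepsilon AL(2A)^{d/2}\le1$, and let $K'=L\sqrt{2A}/(1-c)^2$. We show that the iterates remain in
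$$\mathcal B=\{W\in\mathcal S:\ 2\beta W_{ij}\le(Ar^2-(1-\varepsilon)D_{ij})_+\ \ \forall i,j\},\qquad \mathcal Y=\{y\ge0:\ \|y-\bar y\|_\infty\le K'r\}.$$

Let $W\in\mathcal B$. Its links have length at most $\sqrt{2A}\,r$ and weight at most $Ar^2/(2\beta)$. Lemma 2(a) gives $N\,\mathbb P(\xi_k=j)\lesssim k^d$. Hence the column sums of $W$ are bounded. Since $0\le f'\le1$, the vector $u$ in (1) satisfies
$$0\le u_j\le N\sum_{k\ge0}c^k\,\mathbb P(\xi_k=j)\le K.$$
For $y\in\mathcal Y$, (5) gives
$$\Big|b_i+\sum_jW_{ij}f(y_j)-\bar y_i\Big|\le c\Big(K'+\frac{L\sqrt{2A}}{1-c}\Big)r\le K'r.$$
So $y(W)\in\mathcal Y$, and the first update in (1) preserves $\mathcal Y$.

For the second update, let $y\in\mathcal Y$ and put $\zeta_{ij}=\lambda u_i(f(y_j)-f(y_i))$. Then $|\zeta_{ij}|\lesssim\lambda(r+\sqrt{D_{ij}})$. If $\varepsilon_0$ is small enough, this gives $|\zeta_{ij}|\le\varepsilon(r^2+D_{ij})$.

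The projection onto $\mathcal S$ acts row by row as a projection onto a simplex. For some scalars $\nu_i$, the next iterate is therefore
$$W^+_{ij}=\big((1-2\beta\gamma)W_{ij}+\gamma(\nu_i-D_{ij}+\zeta_{ij})\big)_+\qquad(j\ne i).$$
If $\nu_i\le(A-\varepsilon)r^2$, then $\nu_i-D_{ij}+\zeta_{ij}\le Ar^2-(1-\varepsilon)D_{ij}$. In that case row $i$ of $W^+$ satisfies the inequalities defining $\mathcal B$.

Suppose instead that $\nu_i>(A-\varepsilon)r^2$. Then
$$\nu_i-D_{ij}+\zeta_{ij}\ge(A-2\varepsilon)r^2-(1+\varepsilon)D_{ij}.$$
The set $\{j\ne i:(1-\varepsilon)D_{ij}<Ar^2\}$ contains the support of row $i$ of $W$ and has at most $L(2A)^{d/2}r^{-2}$ elements. The right-hand side above is at least $-6\varepsilon Ar^2$ throughout this set. It is at least $(A-3)r^2$ on the nodes within distance $r$, of which there are at least $r^{-2}/L$. Summing over the set,
$$c=\sum_jW^+_{ij}\ge(1-2\beta\gamma)c+\gamma\Big(\frac{A-3}L-1\Big)=c+\gamma,$$
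a contradiction. Thus $W^+\in\mathcal B$.

Finally, $W^{\rm sm}=\mathsf{Proj}_{\mathcal S}(-D/(2\beta))$ is the update with $\lambda=0$ and $\gamma=1/(2\beta)$, in which $W$ drops out. The same computation shows that $W^{\rm sm}\in\mathcal B$. By induction, every $W^n$ lies in $\mathcal B$, so it has bounded column sums and $y(W^n)\in\mathcal Y$. ∎
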